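# The Cost of Stable Equilibria in Gaussian Latent Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent aggregative games predict outcomes by running game dynamics to an equilibrium. Their convergence guarantees for mixed equilibria require a certain matrix to be stable. We determine the cost of meeting this requirement in $n$-player, two-action games with independent Gaussian weights of variance $1/n$. We allow every smooth, time-invariant protocol that rests only at best responses, with any finite memory and with parameters tuned to the weights. Any such protocol that locally stabilizes a completely mixed Nash equilibrium has condition number at least $\exp(cn^{1/6})$. If payoff disturbances may be amplified only polynomially, the bound rises to $\exp(n^{1/4-o(1)})$. We construct a protocol attaining this exponent for almost all games with $\det(-W)>0$, where $W$ is the weight matrix. With entropy weight $\tau>0$ and neutral types, there is a sharp threshold. Plain smooth fictitious play is well conditioned when $\tau>1/2$, whereas the lower bounds hold at every equilibrium when $\tau<1/2$. Stretched-exponential lower bounds persist when blocs of $n^{1-\epsilon}$ players act jointly.

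## 1 Introduction

Garg and Jaakkola [1] proposed latent aggregative games (LAGs) as models for outcomes such as votes. A context determines private types, players respond repeatedly to weighted aggregates of their neighbors' strategies, and the resulting equilibrium is the prediction. To reach mixed equilibria, they adapt the derivative action of Shamma and Arslan [2], which evades the impossibility theorem of Hart and Mas-Colell [3]. Their guarantees reduce local convergence to the stability of a matrix built from the weights. They do not say how often this matrix is stable, or how much a better protocol could achieve.

Previous work on better protocols is qualitative. Toonsi and Shamma [4, 5] showed that every regular completely mixed equilibrium is stabilized by some uncoupled dynamics with memory, although no single dynamics serves all games. Abdelraouf, Gupta and Shamma [6] found games that defeat every stable payoff filter shared by all coordinates. Much earlier, Fisher and Fuller [7] stabilized a matrix by giving each coordinate its own time scale. These results leave open the cost of the best protocol for a given game.

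A second line of work, following May [8], fixes the dynamics and draws the interactions at random. Mean-field calculations locate the onset of instability in neural networks [9] and in the Sherrington–Kirkpatrick game [10, 11]. In our setting they predict $\tau=1/2$. Stubenrauch et al. [12] argue by a Kac–Rice calculation that all fixed points of the network are unstable past its threshold. The dynamics in these works do not depend on the weights, so they do not rule out a tuned protocol.

We show that tuning and memory move this threshold only at a stretched-exponential cost. The difficulty is that a protocol is chosen after the weights are drawn and has arbitrarily many parameters. At any one frequency, however, it is described by $O(n)$ numbers. We control the closed-loop determinant uniformly over these numbers, and use subharmonicity to limit how fast they can change with frequency.

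Finally, we show that the resulting exponent $1/4$ is correct for Nash equilibria under polynomial amplification. The players can use their $n$ individual gains to imitate a centralized correction of rank nearly $\sqrt n$. This lets about $n^{1/4}$ time scales do the work of the $n$ used by Fisher and Fuller.

## 2 Basic model

We use the LAG payoffs of [1] with two actions:
$$U_i=\sigma_i^\top\Big(\sum_{j\ne i}w_{ij}\sigma_j-z_i\Big)+\tau\,\mathbb H(\sigma_i),\qquad \tau\ge0 .$$
Here $\sigma_i$ is the mixed strategy of player $i$, $z_i$ is its type, and $\mathbb H$ is entropy. Put $x_i=\sigma_i(1)-\sigma_i(0)$ and $b_i=z_i(1)-z_i(0)$. The types are *neutral* when $b=0$. A strategy $x_i\in(-1,1)$ is a best response to the aggregate $u_i=\sum_jw_{ij}x_j$ exactly when
$$u_i-b_i=2\tau\,\operatorname{artanh}x_i. \tag{1}$$

An *equilibrium* is a point $x\in(-1,1)^n$ satisfying (1) for all $i$. When $\tau=0$, these are the completely mixed Nash equilibria (CMNE). When $\tau>0$, the game has no other equilibria.

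Throughout, $W=(w_{ij})$ has zero diagonal and independent $N(0,1/n)$ entries elsewhere. At an equilibrium, let $h_i=2\tau/(1-x_i^2)$ and $H=\operatorname{diag}(h_i)$. For $\delta\in(0,1]$, we call the equilibrium *$\delta$-supercritical* if
$$\frac1n\sum_i\frac1{h_i^2+\delta}\ge1 .$$
Every CMNE is $1$-supercritical.

## 3 General game dynamics and conditioning

A *protocol* partitions the players into *blocs* of size at most $m$. Uncoupled dynamics have $m=1$. Bloc $K$ has a state $\xi_K$ of any finite dimension, observes the aggregates of its members, and reports signals $y_K$ to the aggregator:
$$\dot\xi_K=f_K(\xi_K,u_K),\qquad y_K=\pi_K(\xi_K),\qquad u=Wy .$$

We study a rest point at which $y$ is an equilibrium. We make two assumptions near that point:

- The maps $f_K$ and $\pi_K$ are continuously differentiable.
- Whenever $f_K(\xi_K,u_K)=0$, the signals $y_K$ are best responses to $u_K$.

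The partition and the maps may depend arbitrarily on $W$, $b$ and the equilibrium. All four protocols of [1] belong to this class. For example, their active aggregator has $\xi_i=(x_i,r_i)$ and $y_i=x_i+\gamma\lambda(x_i-r_i)$.

Linearization gives $\dot\xi=\mathbf A\xi+\mathbf Bu$ and $y=\mathbf C\xi$, where all three matrices are block diagonal. The closed-loop Jacobian is $J=\mathbf A+\mathbf BW\mathbf C$. The protocol *stabilizes* the equilibrium if all eigenvalues of $J$ have negative real part. In that case define
$$T(s)=\mathbf C(s-J)^{-1}\mathbf B,\qquad L=\max\{\|J\|,\|\mathbf B\|\|\mathbf C\|\},\qquad R=\sup_{\operatorname{Re}s\ge0}\|(s-J)^{-1}\| .$$
The *condition number* and the *gain* are
$$\kappa=LR,\qquad S=\sup_{\operatorname{Re}s\ge0}\|T(s)\| .$$
Both are invariant under rescaling time, and $\kappa\ge\max(1,S)$.

The gain is the largest amplification of a payoff disturbance. To interpret $\kappa$, let $t_{1/2}$ be the first time at which $\|e^{tJ}\|\le1/2$. Then
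$$\kappa\le L\int_0^\infty\|e^{tJ}\|\,dt\le 2Lt_{1/2}\sup_t\|e^{tJ}\| .$$
A large $\kappa$ therefore forces slow convergence or a large overshoot.

Signed weights are the case of interest. Theorem 1 of [1] assumes that $W$ is stochastic, and its criterion is then never met. Indeed, if $Wv=v$, the matrix in that theorem preserves the span of $(v,0)$ and $(0,v)$, and has determinant $-\lambda<0$ there. This is the positive-eigenvalue obstruction that also appears in [6].

## 4 Limits on convergence

Our first result is a trade-off between conditioning and gain.

**Theorem 1 (Lower bound for all protocols).** *There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1]$ and $n\ge n_0(\delta)$. With probability at least $1-e^{-n}$, simultaneously for all $\tau$, $b$ and $m$, every protocol that stabilizes a $\delta$-supercritical equilibrium satisfies*
$$\log^2(2\kappa)\,\log(n+nS)\ \ge\ c\,\delta^2\sqrt{n/m}. \tag{2}$$

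Since $S\le\kappa$, this implies
$$\kappa\ge(2n)^{-1}\exp\big(c'\delta^{2/3}(n/m)^{1/6}\big).$$
If $\delta$ is fixed and $S\le n^{O(1)}$, it implies $\log\kappa=\Omega\big((n/m)^{1/4}/\sqrt{\log n}\big)$.

A regularized game may have many equilibria, so a protocol could aim for an easier one. The next result excludes this.

**Theorem 2 (Sharp threshold).**

*(a) For each $\tau\in(0,1/2)$ there are $b_\tau,c_\tau>0$, with $b_\tau\to\infty$ as $\tau\to0$, such that the following holds for large $n$. Fix $b$, not depending on $W$, with $\|b\|_\infty\le b_\tau$. With probability at least $1-e^{-c_\tau n}$, every protocol that stabilizes any equilibrium satisfies (2) with right side $c_\tau\sqrt{n/m}$.*

*(b) Let $\tau>1/2$ and $b=0$. With probability $1-o(1)$, smooth fictitious play $\dot x_i=\tanh(u_i/2\tau)-x_i$ stabilizes $x=0$ with $\kappa\le C_\tau$.*

## 5 A near-optimal protocol

Let $\tau=0$. Near a CMNE, consider gradient play in which each player keeps $N$ estimates of the derivative of its own strategy:
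$$\dot x_i=u_i-b_i-\sum_{j=1}^N\gamma_{ij}\dot r_{ij},\qquad \dot r_{ij}=\lambda_j(x_i-r_{ij}),\qquad y_i=x_i. \tag{3}$$
This is a protocol with $m=1$. The coefficients $\gamma_{ij}$ may have either sign.

**Theorem 3 (Matching upper bound).** *There is an absolute constant $C$ such that the following holds with probability $1-o(1)$. If $\det(-W)>0$, then some protocol (3) with $N\le Cn^{1/4}\log^6n$ stabilizes the CMNE for every $b$ that has one. Its parameters depend only on $W$, and*
$$S\le n^C,\qquad \kappa\le\exp\big(Cn^{1/4}\log^7n\big).$$

The condition $\det(-W)>0$ has probability $1/2$, since negating a row preserves the law of $W$. For almost all of these games, the best condition number of an uncoupled protocol with gain at most $n^C$ is therefore
$$\exp\big(n^{1/4+o(1)}\big).$$

Without a restriction on the gain, we only place the optimal exponent for these games between $1/6$ and $1/4$. We do not prove matching upper bounds for $m>1$ or $\tau>0$. All our results concern local stability, and they do not cover time-varying protocols or correlated weights.

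---

# Supplementary Material

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $G=W+\Delta$, where $\Delta$ is an independent diagonal matrix with independent $N(0,1/n)$ entries. Thus all entries of $G$ are i.i.d.

## A Uniform control of determinants

We first outline the approach. At each frequency, a protocol determines a subspace of input–output pairs that splits along the blocs. We show that the associated determinant is close to an explicit function $\Phi$, for all such well-conditioned subspaces at once. For diagonal deformations, $\Phi$ appears in [12] as the leading-order logarithm of an expected determinant. Uniformity requires positive and negative moments of order $\sqrt{nm}$. We label these results D1, D2, and so on.

A *frame* is a complex $2n\times n$ matrix $F=\binom UY$ of rank $n$. Define
$$M=U-GY,\qquad \phi_t=\log\det(U^*U+tY^*Y)-nt,\qquad \Phi=\max_{t\ge0}\phi_t .$$
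Multiplying $F$ on the right by an invertible matrix shifts $\log|\det M|^2$ and every $\phi_t$ by the same amount. If $F$ is orthonormal and $Y^*Y$ has eigenvalues $y_j\in[0,1]$, then
$$\phi_t=\sum_j\log(1-y_j+ty_j)-nt. \tag{4}$$

**Lemma D1.** *The concave function $\phi_t$ has a unique maximizer $t^*\in[0,1]$, and $\Phi-\phi_t\ge n(t-t^*)^2/4$ for $t\in[0,1]$.*

*Proof.* The derivative of (4) is at most $n/t-n$, so all maximizers lie in $[0,1]$. Let $t^*$ be one. The numbers $c_j=y_j/(1-y_j+t^*y_j)$ have mean at most $1$, with equality if $t^*>0$. With $d=t-t^*$, Jensen's inequality gives
$$\phi_t-\Phi=\sum_j\log(1+dc_j)-nd\le n\big(\log(1+d)-d\big)\le-nd^2/4.\qquad\blacksquare$$

**Lemma D2.** *For a fixed frame and an integer $p\ge1$, we have $\mathbb E|\det M|^{2p}\le n^{2p^2}e^{p\Phi}$.*

*Proof.* By continuity and invariance, we may take $Y=I$ and $U=Z$. We start from a duality formula of the kind in [13, 14], which we derive for completeness.

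Let $Z_\alpha=Z$ for $\alpha\le p$, and $Z_\alpha=\bar Z$ for $p<\alpha\le2p$. Then $|\det M|^{2p}$ is the Berezin integral of $\exp\sum_\alpha\bar\psi_\alpha^\top(Z_\alpha-G)\psi_\alpha$. Averaging the factor containing $G$ gives
$$\exp\Big(-\frac1n\sum_{\alpha<\beta}(\bar\psi_\alpha^\top\bar\psi_\beta)(\psi_\alpha^\top\psi_\beta)\Big)=\mathbb E_X\exp\sum_{\alpha<\beta}\big(X_{\alpha\beta}\bar\psi_\alpha^\top\bar\psi_\beta-\bar X_{\alpha\beta}\psi_\alpha^\top\psi_\beta\big).$$
Here $X$ is antisymmetric of size $2p$, and its entries above the diagonal are independent complex Gaussians of variance $1/n$. Integrating out the anticommuting variables, with $\mathcal Z=\bigoplus_\alpha Z_\alpha$, we obtain
$$\mathbb E|\det M|^{2p}=|\mathbb E_X\operatorname{Pf}\mathcal A|,\qquad \mathcal A=\begin{pmatrix}X\otimes I&\mathcal Z\\-\mathcal Z^\top&-\bar X\otimes I\end{pmatrix}.$$

Let $t_1,\dots,t_{2p}\ge0$ be the eigenvalues of the two diagonal $p\times p$ blocks of $XX^*$. Fischer's inequality for the four diagonal $np\times np$ blocks of $\mathcal A\mathcal A^*$ gives
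$$|\operatorname{Pf}\mathcal A|^4=\det\mathcal A\mathcal A^*\le\prod_\alpha\det(Z^*Z+t_\alpha)^2 .$$
With $\theta=1-1/n$, we have
$$\det(Z^*Z+t)\le\theta^{-n}\det(Z^*Z+\theta t)\le4e^{\Phi+(n-1)t}.$$
Finally, $\sum_\alpha t_\alpha=2\sum_{\alpha<\beta}|X_{\alpha\beta}|^2$ and $\mathbb Ee^{(n-1)|X_{12}|^2}=n$. The moment is therefore at most $4^pe^{p\Phi}n^{p(2p-1)}$. $\blacksquare$

**Lemma D3.** *For a fixed orthonormal frame, $0<\eta\le1$, and an integer $1\le p\le n$,*
$$\mathbb E\det(M^*M+\eta^2)^{-p}\le(n/\eta)^{9p^2}e^{-p\Phi}.$$

*Proof.* We use the standard representation
$$\det(M^*M+\eta^2)^{-p}=\pi^{-np}\int_{\mathbb C^{n\times p}}e^{-\eta^2\|\Psi\|_F^2-\|M\Psi\|_F^2}\,d\Psi .$$
For a complex matrix $X$ with $p$ columns, write $[X]=(\operatorname{Re}X,\operatorname{Im}X)$. For a real positive definite $Q$ of size $2p$, put $\|X\|_Q^2=\operatorname{tr}([X]Q^{-1}[X]^\top)$.

The rows of $[GY\Psi]$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=[Y\Psi]^\top[Y\Psi]/n$. Take $Q=I+2\Sigma$ and $t=t^*$. Since $\|Y\Psi\|_Q^2=n\operatorname{tr}\Sigma Q^{-1}\le np$,
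$$\mathbb Ee^{-\|M\Psi\|_F^2}=\det Q^{-n/2}e^{-\|U\Psi\|_Q^2}\le e^{ntp}\det Q^{-n/2}e^{-\|U\Psi\|_Q^2-t\|Y\Psi\|_Q^2}. \tag{5}$$

We claim that, for any *fixed* $Q$,
$$\pi^{-np}\int e^{-\|U\Psi\|_Q^2-t\|Y\Psi\|_Q^2}\,d\Psi\le\det Q^{n/2}\det(U^*U+tY^*Y)^{-p}. \tag{6}$$
After a linear substitution, it suffices to show that the real quadratic form $\Psi\mapsto\|E\Psi\|_Q^2$ has determinant at least $\det Q^{-n}$ whenever $E\in\mathbb C^{2n\times n}$ is an isometry.

This form is a compression of $I\otimes Q^{-1}$. By Jensen's inequality in its eigenbasis, its log-determinant is at least the trace of the same compression of $I\otimes\log Q^{-1}$. Compute that trace in the basis $\omega e_je_\alpha^\top$, where $\omega\in\{1,\mathrm i\}$. For each entry $E_{rj}$, the $2p$ vectors $[\omega E_{rj}e_\alpha^\top]$ are orthogonal and have length $|E_{rj}|$. The trace is thus $\|E\|_F^2\operatorname{tr}\log Q^{-1}=-n\log\det Q$, which proves (6).

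It remains to handle the dependence of $Q$ on $\Psi$. Partition the $p(2p+1)$ free entries of $\Sigma$ into cubes of side $1/(8np)$. Any two values of $Q$ in one cube satisfy $Q\preceq(1+\frac1{2n})Q'$. By (6), the integral of (5) over one cube, normalized by $\pi^{-np}$, is at most
$$(1+\tfrac1{2n})^{2np}e^{-p\Phi}\le e^{p}e^{-p\Phi}.$$
Moreover, $\|\Psi\|_F^2\ge n\operatorname{tr}\Sigma\ge\frac12\sum_{\alpha,\beta}|\Sigma_{\alpha\beta}|$. The suprema of $e^{-\eta^2\|\Psi\|_F^2}$ over the cubes therefore sum to at most $(40np/\eta^2)^{3p^2}$. Multiplying these bounds proves the lemma. $\blacksquare$

Call a frame *$m$-split* if its range is a direct sum of subspaces of $\mathbb C^K\times\mathbb C^K$, over the blocs $K$ of some partition with all $|K|\le m$.

**Lemma D4.** *With probability at least $1-2e^{-2n}$, we have $\|G\|\le4$, and the following holds for all $m\le n$ and $\eta\in(0,1]$. Every $m$-split frame with $\|Mv\|\ge\eta\|Fv\|$ for all $v$ satisfies*
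$$\big|\log|\det M|^2-\Phi\big|\le C\sqrt{nm}\,\log(n/\eta).$$

*Proof.* The norm bound fails with probability at most $e^{-2n}$. It suffices to treat orthonormal frames and dyadic $\eta$. Put $\ell=\log(n/\eta)$, $\epsilon=\eta/(20n^2)$ and $p=\lceil\sqrt{nm}\rceil$.

There are at most $n^n$ partitions. For each one, the projections onto split ranges lie in a real space of dimension at most $4nm$. These projections therefore have an $\epsilon$-net in operator norm of total size at most $n^n(3/\epsilon)^{4nm}\le e^{13p^2\ell}$.

At each net point, Lemmas D2 and D3 and Markov's inequality give
$$\log|\det M'|^2\le\Phi'+40p\ell,\qquad \log\det(M'^*M'+\eta^2/n^2)\ge\Phi'-40p\ell, \tag{7}$$
except with probability $2e^{-22p^2\ell}$. Summing over the net, over $m$ and over dyadic $\eta$ gives less than $e^{-2n}$.

Given $F$, choose an orthonormal frame $F'$ of a net point with $\|F-F'\|\le2\epsilon$. Then $\|M-M'\|\le\eta/(2n^2)$, while all singular values of $M$ are at least $\eta$. Both left sides in (7) are thus within $1$ of $\log|\det M|^2$.

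The eigenvalues $y_j$ in (4) move by at most $n^{-2}$. Restricting to $t\in[1/n,1]$ lowers $\Phi$ by at most $1$, and keeps every argument of a logarithm at least $1/n$. Hence $|\Phi-\Phi'|\le3$, and the claim follows. $\blacksquare$

We have $\operatorname{tr}\Delta^2\le2$ with probability at least $1/2$. By Fubini's theorem, with probability at least $1-e^{-n}$ over $W$, some diagonal $\Delta$ with $\operatorname{tr}\Delta^2\le2$ makes the conclusion of Lemma D4 true. We call such a $W$ *typical*, and fix such a $\Delta$ when proving the lower bounds.

## B Lower bound for all protocols

We track the maximizer $t^*$ as the frequency $s$ grows. It starts at or above $\delta/2$, ends at $0$, and changes very little when the frequency doubles.

*Proof of Theorem 1.* Let $W$ be typical, and put $\epsilon=1/(2LR^2)\le1/(2R)$. On $\operatorname{Re}s\ge-\epsilon$, the resolvent identity gives $\|(s-J)^{-1}\|\le2R$ and $\|T(s)\|\le S+1$. On this half-plane, consider the holomorphic frame
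$$F(s)=\binom{I+GT(s)}{T(s)} .$$
Substituting $v=u-W\mathbf C\xi$ shows that its range is
$$\{(u+\Delta\mathbf C\xi,\ \mathbf C\xi):(s-\mathbf A)\xi=\mathbf Bu\}.$$
The frame is therefore $m$-split. It has $M=I$ and $\|F(s)\|\le6+5S$. Lemma D4 yields
$$|\Phi(s)|\le E:=C\sqrt{nm}\,\log(n+nS). \tag{8}$$

**Zero frequency.** Add a small constant vector $v$ to the aggregates. Since $J$ is invertible, the rest point moves differentiably with $v$, and its signal has derivative $T(0)$. The signals remain best responses. Differentiating (1) gives
$$I+WT(0)=HT(0). \tag{9}$$
So $F(0)$ has the same range as $\binom{H+\Delta}I$, and
$$\partial_t\phi_t(0)=\sum_i\frac1{(h_i+\Delta_{ii})^2+t}-n .$$
The function $a\mapsto a/(1-a\delta/2)$ is increasing and convex on $[0,1/\delta]$. Applying it to $a=1/(h_i^2+\delta)$, supercriticality gives $\sum_i(h_i^2+\delta/2)^{-1}\ge n(1+\delta/2)$. Inserting $\Delta$ changes this sum by $O_\delta(\sqrt n)$. Hence $t^*(0)\ge\delta/2$.

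**High frequency.** For real $s\ge6L$, we have $\|T(s)\|\le1/5$ and $\|GT(s)\|\le4/5$. Thus $Y^*Y\preceq U^*U$, so $\partial_t\phi_t\le0$ at $t=0$ and $t^*(s)=0$.

**Doubling.** Let $\mathcal D_k$ be the disc with center $s_k=(2^k-1)\epsilon$ and radius $2^k\epsilon$, and put $t_k=t^*(s_k)$. The discs are nested and lie in our half-plane.

By the Cauchy–Binet formula, $\phi_{t_k}(s)+nt_k$ is the logarithm of a sum of squared moduli of holomorphic functions. It is therefore subharmonic. The area average of $\phi_{t_k}$ over $\mathcal D_k$ is thus at least $\phi_{t_k}(s_k)=\Phi(s_k)\ge-E$. Lemma D1 and (8) now give
$$\operatorname*{avg}_{s\in\mathcal D_k}\,(t^*(s)-t_k)^2\le\frac4n\operatorname*{avg}_{s\in\mathcal D_k}\big(\Phi(s)-\phi_{t_k}(s)\big)\le\frac{8E}n .$$
The disc $\mathcal D_k$ occupies a quarter of $\mathcal D_{k+1}$. The triangle inequality in $L^2(\mathcal D_k)$ gives $|t_k-t_{k+1}|\le9\sqrt{E/n}$.

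For $k=\lceil\log_2(13\kappa^2)\rceil$, we have $s_k\ge6L$. Therefore $\delta/2\le9k\sqrt{E/n}$, which rearranges to (2). $\blacksquare$

## C The threshold

We use a Kac–Rice argument, as in [12]. Lemma D4 replaces the calculation of a conditional determinant. Constants in this section may depend on $\tau$.

*Proof of Theorem 2(a).* Put $g=1/(2\tau)>1$, $q_0=1-g^{-1/2}$, and $\psi_q(v)=qg^2\operatorname{sech}^4v-\tanh^2v$. We choose $b_\tau,c_0>0$ so that
$$\mathbb E\,\psi_q(v)\ge c_0\quad\text{for } v\sim N(-g\beta,g^2q),\quad q\in[q_0,1],\quad|\beta|\le b_\tau. \tag{10}$$
For $\beta=0$, the expectation is positive by the Gaussian Poincaré inequality, which is strict for nonaffine functions. Compactness then gives (10) for some $b_\tau>0$.

For any fixed bound on $|\beta|$ and all $g\ge4$, the density of $v$ on $[-1,1]$ is at least $c/g$, with $c$ independent of $g$. The expectation is then at least $c'g-1$. So we may take $b_\tau\to\infty$ as $\tau\to0$.

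The equilibria are the points $x=\tanh v$ at which
$$\mathcal F(v)=v-g(W\tanh v-b)$$
vanishes. Here $\mathcal F'(v)=I-WH^{-1}$ and $1/h_i=g\operatorname{sech}^2v_i\le g$. Fix $0<\epsilon\le\min(g-1,c_0/4)$, and let
$$\Omega=\Big\{v:\frac1n\sum_ih_i^{-2}<1+\epsilon\Big\}.$$
An equilibrium outside $\Omega$ is $(\epsilon/g^2)$-supercritical, so Theorem 1 applies to it.

**A first moment.** Let $Z$ be the sum of $|\det\mathcal F'(v)|^{-1}$ over the nondegenerate zeros in $\Omega$. By the inverse function theorem,
$$Z\le\liminf_{r\to0}\frac{\operatorname{vol}\{v\in\Omega:\|\mathcal F(v)\|\le r\}}{\operatorname{vol}\{v:\|v\|\le r\}} .$$

Put $q(v)=\frac1n\sum_i\tanh^2v_i$. Jensen's inequality gives $q(v)>q_0$ on $\Omega$. Cut $\Omega$ into at most $n$ slices $q(v)\in(q-1/n,q]$, with $q\in[q_0,1]$. On a slice, the coordinates of $\mathcal F(v)$ are independent Gaussians with means $v_i+gb_i$ and variances in $[g^2(q-2/n),g^2q]$. Their joint density at $0$ is at most $C$ times the $N(-gb,g^2qI)$ density at $v$.

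On the same slice, $\frac1n\sum_i\psi_q(v_i)\le\epsilon+1/n\le c_0/2$. By (10) and Hoeffding's inequality, the slice has measure at most $e^{-c_1n}$ under that Gaussian law, where $c_1$ does not depend on $\epsilon$.

Fatou's lemma and dominated convergence now give $\mathbb EZ\le Cne^{-c_1n}$. Take $\epsilon\le c_1/3$. Then $Z<e^{-\epsilon n}$ with probability at least $1-e^{-c_1n/2}$. Assume this, and assume that $W$ is typical.

**Equilibria in $\Omega$.** Suppose that one of these is stabilized with $S\le e^{c_2\sqrt n}$. The $1$-split frame $\binom{I+\Delta H^{-1}}{H^{-1}}$ has $M=\mathcal F'(v)$. By (9), it satisfies the hypothesis of Lemma D4 with $\eta=1/(1+5S)$. The inequality $\log a\le a-1$ gives $\Phi\le\epsilon n+C\sqrt n$.

If $c_2$ is small, Lemma D4 yields $|\det\mathcal F'(v)|\le e^{\epsilon n}$, contradicting $Z<e^{-\epsilon n}$. Hence $S>e^{c_2\sqrt n}$. Since $\kappa\ge1$, the claimed inequality holds in this case too. $\blacksquare$

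*Proof of Theorem 2(b).* Now $J=-I+gW$ with $g<1$, so $R\le\sum_{k\ge0}g^k\|W^k\|$. Bai and Yin [15] proved that $\limsup_n\|G^k\|\le k+1$ almost surely, for each fixed $k$. Also $\|\Delta\|\to0$ in probability. Choose $k$ with $g^k(k+2)\le1/2$. Submultiplicativity then bounds the series by a constant with probability $1-o(1)$, and $L$ is bounded as well. $\blacksquare$

## D Construction of the protocol

The plan is to deform $-W$ into $5I-G$ by few diagonal steps, each of which becomes one time scale. Along the line $zI-G$, a gap $\eta$ in the singular values permits a step of length about $\sqrt\eta$. Opening this gap needs a correction of rank about $n\eta$. A diagonal matrix can imitate that correction while $(n\eta)^2\ll n$, a parameter count familiar from relay networks [16]. We label the lemmas P1, P2, and so on, and write $\ell=\log n$.

Let $\mathbb D=\{w\in\mathbb C:|w-\frac12|\le\frac12\}$. Two real matrices of norm at most $n^C$ are *linked*, written $M\sim M'$, if $M'-M$ is diagonal and
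$$\|(M+w(M'-M))^{-1}\|\le n^C\qquad\text{for all }w\in\mathbb D .$$
The relation is symmetric and preserves the sign of the determinant.

**Lemma P1.** *Suppose that $\|G\|\le4$ and $5I-G=M_0\sim\dots\sim M_N=-W$, with $N\le n$. Then some protocol (3) is stabilizing, with $S\le n^{O(1)}$ and $\kappa\le n^{O(N)}$.*

*Proof.* Let $E_j=M_{j-1}-M_j$, and let $\epsilon=n^{-C'}$ with $C'$ large. Take $\lambda_j=\epsilon^{2j}$ and $\gamma_{ij}=(E_j)_{ii}/\lambda_j$. Eliminating the variables $r_{ij}$ from $s-J$ leaves the Schur complement
$$T(s)^{-1}=s-W+\sum_jE_j\frac s{s+\lambda_j}.$$

For $\operatorname{Re}s\ge0$, every fraction lies in $\mathbb D$. If $|s|\ge\epsilon$, all fractions are within $\epsilon$ of $1$. The matrix is then $s+M_0$, up to an error $O(Nn^C\epsilon)$.

If $|s|<\epsilon$, there is a $j$ such that the fractions before $j$ are within $\epsilon$ of $0$, and those after $j$ are within $\epsilon$ of $1$. The matrix is then $M_j+wE_j$ with $w\in\mathbb D$, up to the same error.

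Hence $J$ is stable and $S\le2n^C$. Block inversion gives $R\le n^{O(1)}\lambda_N^{-2}$, while $L\le n^{O(1)}$. $\blacksquare$

For real $z$, write $A_z=zI-G=U\Sigma V^\top$, with singular values $\sigma_1\le\dots\le\sigma_n$. Let $U_\rho$ and $V_\rho$ consist of the singular vectors with $\sigma_a\le\rho$. Put $\zeta=\ell/\sqrt n$.

**Lemma P2.** *Fix $z\in[0,2]$. With probability $1-O(n^{-2})$, we have $\sigma_1\ge n^{-6}$, and $\det A_z<0$ implies $\sigma_1\le\zeta$. On the same event, for all $\rho\in[n^{-0.9},1]$,*
$$\#\{a:\sigma_a\le\rho\}\le Cn\rho,\qquad \sum_a\log\Big(1+\frac{\rho^2}{\sigma_a^2}\Big)\le Cn\rho,$$
$$\sum_a\frac1{\sigma_a^2+\rho^2}\le\frac{Cn}\rho,\qquad \sum_a\frac1{\max(\sigma_a,\rho)}\le Cn\ell .$$

*Proof.* By Cramer's rule, $(M^{-1})_{ij}$ is either zero or $1/(M_{ji}+a)$, where $a$ does not involve $M_{ji}$. So, whenever $M_{ji}$ is a constant plus an $N(0,1/n)$ variable independent of the other entries,
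$$\mathbb P\big(|(M^{-1})_{ij}|\ge r\big)\le\sqrt n/r. \tag{11}$$
Taking $r=n^5$ gives the lower bound on $\sigma_1$.

Next, delete $k$ columns of $A_z$, where $\ell^2\le k\le n/2$. Except with probability $ne^{-ck}$, each remaining column has squared distance at least $k/(2n)$ from the span of the others. By the negative second moment identity [17], the inverse squares of the singular values of this submatrix sum to at most $2n^2/k$. Interlacing gives $\sigma_{2k}\ge k/(2n)$. The four displayed estimates follow by summation.

For the sign, use the polar decomposition $A_z=OP$. Given $P$, the orthogonal factor has density proportional to $e^{nz\operatorname{tr}OP}$ with respect to Haar measure. The operator $\Pi_k=\int\det O\cdot O^{\otimes k}\,dO$ is an orthogonal projection. Hence
$$\int\det O\,(\operatorname{tr}OP)^k\,dO=\operatorname{tr}(\Pi_kP^{\otimes k})\ge0 .$$
Expanding the exponential shows that $\mathbb P(\det A_z>0)\ge1/2$. A matrix with negative determinant is at Frobenius distance at least $\sigma_1$ from this event. Gaussian concentration gives $\mathbb P(\det A_z<0,\ \sigma_1>\zeta)\le e^{-\ell^2/2}$. $\blacksquare$

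**Lemma P3.** *Fix $\rho\in[n^{-0.9},1]$ and $0\le z\le1+\sqrt\rho$. With probability $1-O(n^{-2})$,*
$$\|U_\rho^\top V_\rho\|\le C\sqrt{\rho/\max(1-z,\sqrt\rho)} .$$

*Proof.* Write $A=A_z$, and let $s_0$ be the right side with a large constant $K$ in place of $C$. Let $\mathcal I$ be the integral of
$$(2\pi)^{-n}\exp\Big(-\tfrac12\big(\|Ax\|^2+\|A^\top x'\|^2+\rho^2\|x\|^2+\rho^2\|x'\|^2\big)\Big) \tag{12}$$
over the pairs $x,x'\in\mathbb R^n$ whose angle has cosine $s\ge s_0$. Then $P_A=\det(A^\top A+\rho^2)\,\mathcal I$ is the probability that $s\ge s_0$ under the Gaussian law proportional to (12). We bound $P_A$ from both sides.

**Upper bound.** Write $x=\sqrt{na}\,e$ and $x'=\sqrt{na'}\,e'$, with unit vectors $e,e'$. Put $\alpha=a/(1+a)$ and $\alpha'=a'/(1+a')$. The scalar $e'^\top Ae$, the part of $Ae$ orthogonal to $e'$, and the part of $A^\top e'$ orthogonal to $e$ are independent. So $\mathbb E e^{-(\|Ax\|^2+\|A^\top x'\|^2)/2}$ equals
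$$\frac{\exp\big(-\frac{nz^2}2\big[(1-s^2)(\alpha+\alpha')+s^2\frac{a+a'}{1+a+a'}\big]\big)}{((1+a)(1+a'))^{(n-1)/2}\,(1+a+a')^{1/2}} .$$
The bracket is at least $\alpha+\alpha'-s^2$.

The radial part of $(2\pi)^{-n/2}dx$ is at most $\sqrt n\,\mathrm e^{n/2}a^{n/2-1}da$. The density of $s$ for uniform $e,e'$ is at most $C\sqrt n\exp(-\frac n2(s^2+s^4/2))$. For the frame $\binom{zI}I$, direct maximization gives $\max_{0\le\alpha\le1}\alpha\mathrm e^{1-z^2\alpha}=\mathrm e^{-\Phi/n}$. Consequently $(\alpha\mathrm e^{1-z^2\alpha})^{n/2}\le C\alpha\,\mathrm e^{-\Phi/2}$.

Integrating over $a$ and $a'$ yields
$$\mathbb E\,\mathcal I\le Cn^4\mathrm e^{-\Phi}\sup_{s\ge s_0}\exp\Big(-\frac n2\Big[(1-z^2)s^2+\frac{s^4}2\Big]\Big)\le Cn^4\mathrm e^{-\Phi-K^2n\rho/2}.$$
Now apply Markov's inequality, Lemma D2 with $p=1$, and Lemma P2. With probability $1-O(n^{-2})$, they give $P_A\le\mathrm e^{(C-K^2/2)n\rho}$.

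**Lower bound.** Put $\Omega=(\Sigma^2+\rho^2)^{-1/2}$. Under the law (12), $x=V\Omega g$ and $x'=U\Omega g'$ for independent standard Gaussian vectors $g,g'$. Thus $\langle x,x'\rangle=g'^\top\Xi g$, where
$$\Xi=\Omega U^\top V\Omega,\qquad \|\Xi\|\ge\|U_\rho^\top V_\rho\|/(2\rho^2).$$

With probability at least $\mathrm e^{-Cn\rho}$, the components of $g$ and $g'$ along the top singular vectors of $\Xi$ both lie in $[\sqrt{n\rho},2\sqrt{n\rho}]$. The other components are independent of these. With probability at least $1/4$, they contribute nonnegatively to $g'^\top\Xi g$, and their images under $\Omega$ have total squared norm at most $8\operatorname{tr}\Omega^2\le Cn/\rho$.

On this joint event, $\|x\|^2,\|x'\|^2\le Cn/\rho$, so $s\ge c\|U_\rho^\top V_\rho\|$. For large $K$, the upper bound on $P_A$ forces $c\|U_\rho^\top V_\rho\|<s_0$. $\blacksquare$

For a point $z$ and a scale $\rho$, let $\Lambda=\operatorname{diag}(\max(\sigma_a,\rho))$, and let $\mu$ be its smallest diagonal entry. Define the *normalization*
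$$\mathcal N(M)=\Lambda^{-1/2}U^\top MV\Lambda^{-1/2}.$$
For polynomially bounded matrices with diagonal difference, a Neumann series gives the test
$$\|\mathcal N(M)^{-1}\|\le10,\quad\|\mathcal N(M'-M)\|\le1/20\quad\Longrightarrow\quad M\sim M'. \tag{13}$$

Realize $G$ as $OG_0O^\top$, where $G_0$ has the law of $G$ and $O$ is an independent Haar element of $SO(n)$. Call $X$ *intrinsic* if $O^\top XO$ is determined by $G_0$. Our diagonal substitute for $X$ is
$$D(X)=(n+2)\operatorname{diag}(X)-(\operatorname{tr}X)I,$$
where $\operatorname{diag}(X)$ is the diagonal part of $X$.

**Lemma P4.** *Fix $z\in[0,2]$, $\rho\in[n^{-0.9},1]$ and a real intrinsic $X$. Condition on a $G_0$ satisfying Lemma P2. With probability at least $1-n^{-3}$,*
$$\|\mathcal N(D(X)-X-X^\top)\|\le\ell^3\|X\|_F/\sqrt\mu .$$

*Proof.* The expression vanishes for antisymmetric $X$ and for $X=I$. So assume that $X_0=O^\top XO$ is symmetric and traceless.

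Let $K$ stack $\Lambda^{-1/2}U^\top O$ on top of $\Lambda^{-1/2}V^\top O$. This matrix is determined by $G_0$, and satisfies $\|K\|^2\le2/\mu$ and $\|K\|_F^2\le Cn\ell$. With $o_i$ the rows of $O$, put
$$f(O)=\sum_i(o_i^\top X_0o_i)(Ko_i)(Ko_i)^\top .$$
Fourth moments on the sphere give $(n+2)\mathbb Ef=2KX_0K^\top$. The matrix in the lemma is therefore an off-diagonal block of $(n+2)(f-\mathbb Ef)$.

The group $SO(n)$ has Poincaré constant $O(1/n)$. The polynomial concentration theorem of Huang and Tropp [18] then states that, for smooth symmetric-matrix-valued $f$ and integers $q\ge2$,
$$\big(\mathbb E\operatorname{tr}(f-\mathbb Ef)^{2q}\big)^{1/2q}\le Cqn^{-1/2}\big(\mathbb E\operatorname{tr}\Gamma^q\big)^{1/2q}.$$
Here $\Gamma$ is the sum of the squared derivatives of $f$ in an orthonormal tangent basis.

We may bound $\Gamma$ by the corresponding sum over all entries of $O$. Differentiating the three factors and using $\sum_io_io_i^\top=I$ gives
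$$\|\Gamma\|\le C\|K\|^2\max_i\Big(\|X_0o_i\|^2\|Ko_i\|^2+(o_i^\top X_0o_i)^2\|K\|_F^2\Big).$$
Take $q=\lceil\ell\rceil$. Standard moment bounds for quadratic forms on the sphere show that the maximum has $L^q$ norm at most $C\ell^2\|X\|_F^2\|K\|_F^2/n^2$. Markov's inequality now gives the bound $C\ell^{5/2}\|X\|_F/\sqrt\mu$ with the stated probability. $\blacksquare$

*Proof of Theorem 3.* We build the chain required by Lemma P1. Lemmas P2–P4 will be used $O(n)$ times, so all their conclusions hold together with probability $1-o(1)$. We also assume $\|G\|\le4$.

**Step 1: the grid.** Put $\eta=n^{-1/2}\ell^{-8}$ and $\theta_z=\max(1-z,\sqrt\eta)$. Starting from $z=0$, take steps
$$z'=z+\ell^{-2}\sqrt{\eta\theta_z}$$
until reaching a point $z_*\ge1+n^{-0.4}$. There are $O(\ell^2\eta^{-1/2})=O(n^{1/4}\ell^6)$ steps. Each has length at least $n^{-0.4}$, and $z_*\le1+\sqrt\eta$. Normalizations use scale $\eta$ unless stated otherwise.

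Group the entries of $\Lambda$ dyadically. By Lemma P3, the block of $\mathcal N(I)$ at scales $\rho,\rho'$ has norm at most $C(\theta_z\min(\rho,\rho'))^{-1/2}$. Summing gives $\|\mathcal N(I)\|\le C\ell/\sqrt{\eta\theta_z}$. Since $\theta_{z'}\ge\theta_z/2$, the normalizations at both ends of a step satisfy
$$\|\mathcal N((z'-z)I)\|=o(1). \tag{14}$$

**Step 2: patches.** Suppose that a normalization at a grid point has $\mu\le2\zeta$. Put $\rho_*=n^{-0.45}$. A *patch* is an intrinsic matrix $X$ with $\|X\|=O(\mu)$ and rank $O(n\eta)$, whose row space lies in the range of $V_{\rho_*}$ at this grid point or an adjacent one. We claim that each patch we use satisfies
$$\|\mathcal N(D(X)-X)\|=o(1). \tag{15}$$

The error in Lemma P4 is $O(\ell^3\sqrt{n\eta\mu})=O(\ell^{-1/2})$. For the transpose, splitting $\Lambda$ at $\rho_*$ gives
$$\|\mathcal N(X^\top)\|\le C\|U_{\rho_*}^\top V_{\rho_*}\|+C\sqrt{\mu/\rho_*} .$$
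If $U_{\rho_*}$ and $V_{\rho_*}$ belong to the same point, their overlap is $o(1)$ by Lemma P3. If they belong to adjacent points, the identity $(z'-z)I=A_{z'}-A_z$ bounds it by $2\rho_*/|z'-z|=o(1)$. This proves (15).

At each grid point, define
$$X_z=U\Theta\Lambda V^\top-A_z,\qquad \Theta=\operatorname{diag}(\pm1,1,\dots,1),$$
with the sign chosen so that $\det(A_z+X_z)>0$. Then $\mathcal N(A_z+X_z)=\Theta$ and $\|X_z\|\le2\mu$. By Lemma P2, $X_z=0$ if $\mu>\zeta$, and otherwise $X_z$ is a patch.

We also need an elementary *path fact*. Suppose that two real matrices $Q,Q'$ have determinants of the same sign, and that they and their inverses have norm at most $8$. Then they can be joined by $O(1)$ steps of norm at most $1/100$, preserving these bounds. To see this, move the singular values to $1$ and follow a geodesic in the orthogonal group. We can do so within the span of the row and column spaces of $Q-I$ and $Q'-I$. If these differences have rank at most $r$, all intermediate matrices then differ from $I$ in rank at most $4r$.

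**Step 3: one grid step.** We join $A_z+D(X_z)$ to $A_{z'}+D(X_{z'})$ by $O(1)$ links. Primes denote objects at $z'$.

If $\mu>\eta$, then $\mathcal N(A_z)=I$, and (14) gives $\mu'\ge\mu/2$. This bound is trivial if $\mu=\eta$. By symmetry, $\mu/2\le\mu'\le2\mu$. If both exceed $\zeta$, both patches vanish and (13) gives a single link. So assume $\mu,\mu'\le2\zeta$.

By (13)–(15), $A_z+D(X_z)\sim A_{z'}+D(X_z)$. The matrix $B=A_{z'}+X_z$ has $\mathcal N(B)=\Theta+o(1)$. Hence $\det B>0$ and $\|B^{-1}\|\le2/\mu$.

Put $Z=V'^\top B^{-1}U'$. Then
$$\|\Lambda'Z\|\le\|A_{z'}B^{-1}\|+\eta\|B^{-1}\|\le7,$$
and likewise $\|Z\Lambda'\|\le7$. The Heinz inequality gives
$$\|\mathcal N'(B)^{-1}\|=\|\Lambda'^{1/2}Z\Lambda'^{1/2}\|\le\tfrac12\|\Lambda'Z+Z\Lambda'\|\le7 .$$

Project $X_z$ on the left and right onto the singular spaces of $A_{z'}$ with singular values at most $10^6\mu$. Call the result $Y_0$. Since $\|X_z\|\le2\mu$, we have $\|\mathcal N'(X_z-Y_0)\|\le1/100$. Thus $\det(A_{z'}+Y_0)>0$, and
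$$\mathcal N'(A_{z'}+Y_0)=Q_0\oplus I,\qquad\|Q_0^{\pm1}\|\le8,\qquad\operatorname{rank}(Q_0-I)=O(n\eta).$$

The path fact gives $Q_0,\dots,Q_k$ with $k=O(1)$ and $Q_k\oplus I=\Theta'$. Define $Y_j$ by $\mathcal N'(A_{z'}+Y_j)=Q_j\oplus I$. Each $Y_j$ is a patch, and $Y_k=X_{z'}$. By (13) and (15),
$$A_{z'}+D(X_z)\sim A_{z'}+D(Y_0)\sim\dots\sim A_{z'}+D(X_{z'}).$$

**Step 4: the outer end.** The spectral radius of $G$ is $1+O(\sqrt{\ell/n})$ with probability $1-o(1)$ [19]. So $\Theta=I$ at $z_*$.

The matrix $\mathcal N(A_{z_*}+wX_{z_*})$ is then diagonal, with entries $a+w(1-a)$ for numbers $a\in[n^{-6},1]$. For $w\in\mathbb D$, these entries have modulus at least $\max(n^{-6},|w|/2)$. Replacing $X_{z_*}$ by $D(X_{z_*})$ causes an error $o(|w|)$. Hence $A_{z_*}+D(X_{z_*})\sim A_{z_*}$.

By (11) and Markov's inequality, with probability $1-o(1)$,
$$\sum_{i,j}\int_{|v|\le6}|((v-G)^{-1})_{ij}|^{1/2}\,d^2v\le n^3 .$$
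The integrands are subharmonic away from the spectrum. Averaging over discs of radius $1/n$ bounds every entry by $n^{10}$ on $z_*\le|v|\le5$. Therefore $A_{z_*}\sim5I-G$.

**Step 5: the inner end.** It remains to join $-W=A_0+\Delta$ to $A_0+D(X_0)$. Use the normalization at $z=0$ with scale $\rho=n^{-0.9}$. Since $n\sigma_1$ converges in distribution [20], we may assume $\mu=\rho$.

We may also assume $\|W^{-1}\|\le n^{O(1)}$. For off-diagonal entries, this follows from (11). For diagonal entries, use $(WW^{-1})_{ji}=0$ for some $j\ne i$, together with $|w_{ji}|\ge n^{-5}$.

Now $(n+2)\Delta=D(G)+(\operatorname{tr}G)I$, and $|\operatorname{tr}G|\le\ell$ with probability $1-o(1)$. Lemma P4 with $X=G$ gives $\|\mathcal N(\Delta)\|=o(1)$.

Let the *first block* consist of the $O(n^{0.1})$ singular directions with $\sigma_a\le\rho$. Apply Lemma P4 to each outer product $u_av_b^\top$ of singular vectors in this block. By linearity, its error is $O(n^{0.2}\ell^3\sqrt\rho)=o(1)$ for *every* matrix of norm $O(\rho)$ supported on the block. The transpose is bounded as in Step 2. So (15) holds for all these matrices, intrinsic or not.

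The matrix $\mathcal N(-W)$ is within $o(1)$ of a diagonal contraction that equals $I$ outside the first block. Let $Q$ be its Schur complement on the first block. Then $\|Q\|\le2$ and $\|Q^{-1}\|\le n^{O(1)}$. Write $Q=P|Q|$ with $P$ orthogonal, and put $X=\rho U_\rho PV_\rho^\top$.

The Schur complement of $\mathcal N(-W+wX)$ is $P(|Q|+w)$. For $w\in\mathbb D$, it follows that
$$\|\mathcal N(-W+wX)^{-1}\|\le C\min(|w|^{-1},n^{O(1)}).$$
Replacing $X$ by $D(X)$ causes an error $o(|w|)$. Hence $-W\sim-W+D(X)$, and the latter matrix has positive determinant because $\det(-W)>0$.

Its normalization is $(Q+P)\oplus I+o(1)$, and the singular values of $Q+P$ lie in $[1,3]$. As in Step 3, the path fact and (13) join it by $O(1)$ links to $A_0+D(X_0^{(\rho)})$. Here $X_0^{(\rho)}$ is the matrix $X_0$ formed at scale $\rho$.

Finally, increase the scale from $\rho$ to $\eta$ by factors of at most $1.01$. By (13) and (15), each increase is one link, and $O(\ell)$ increases suffice.

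The whole chain has $O(n^{1/4}\ell^6)$ links. The linearization of (3) does not depend on $b$, so Lemma P1 completes the proof. $\blacksquare$
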